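# Neither Hashes nor Wedges: Deterministic Algorithms for Finding High Similarity Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable methods for finding all pairs of non-negative vectors with cosine similarity at least $\tau$ rely on random sampling, both to propose candidate pairs and to test them. We study how much of this randomness is needed. Let $A,B$ be non-negative matrices with $N$ non-zeros in total and columns of norm at most one.

Candidates can be generated deterministically in almost linear time. For every $\gamma>0$ there is a constant $c$ such that, in time $O(N^{1+\gamma}\tau^{-c})$, we can build buckets in which every $\tau$-similar pair meets. The number of pairs that meet is at most $N^\gamma$ times the number of pairs with similarity at least $\tau^c$. This is the guarantee of MinHash, with a worse constant $c$ and no chance of failure.

Testing the candidates reduces to dense matrix products. We estimate every entry of $A^TB$ within $\pm\varepsilon$ in deterministic time $(N+\|A^TB\|_1)^{\omega/2+\gamma}\varepsilon^{-O_\gamma(1)}$, where $\omega$ is the matrix multiplication exponent. The best possible exponent is exactly half of the one for the dense square case.

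Finally, a separate deterministic protocol finds the similar pairs, up to a gap of $2\varepsilon$, in $\mathrm{poly}(\log N/\varepsilon)$ rounds of $O(\log N)$-bit messages along the edges of the input network. Its local computation is polynomial.

## 1 Introduction

Two accounts in a social network are considered similar when their sets of followers have a large normalized overlap. Sharma, Seshadhri and Goel [1] observed that overlaps as small as $0.2$ matter for recommendation, and designed WHIMP to find them. WHIMP proposes pairs by the wedge sampling of Cohen and Lewis [2], and filters them with Charikar's SimHash [3]. Its running time is nearly linear in the input size plus the sum of all similarities. It sends only a short hash over each edge of the network.

Both halves of WHIMP are randomized, as are the alternatives based on MinHash and locality-sensitive filters [4, 5, 6]. They all assume that a small sample of a user's followers represents that user's overlap with everyone else. If a similar pair avoids the sample, nothing in the output reveals the loss.

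We ask whether the same efficiency is possible with a guarantee that holds for every user on every run.

### 1.1 Problem Statement

The input consists of non-negative matrices $A\in\mathbb R^{d\times m}$ and $B\in\mathbb R^{d\times n}$ whose columns are non-zero and have Euclidean norm at most one. We write $a$ for a column of $A$ and $b$ for a column of $B$. Set
$$N=\mathrm{nnz}(A)+\mathrm{nnz}(B),\qquad Z(\sigma)=\#\{(a,b): a\cdot b\ge\sigma\}.$$
The norm $\|\cdot\|_1$ is entrywise, so $Z(\sigma)\le\|A^TB\|_1/\sigma$.

**Problem 1.1 (Candidates).** Given $\tau$, describe a small set of pairs that contains every pair with $a\cdot b\ge\tau$.

**Problem 1.2 (Estimates).** Given $\varepsilon$, list the non-zeros of a matrix that differs from $A^TB$ by at most $\varepsilon$ in every entry.

Solving Problem 1.2 with $\varepsilon=3\tau/8$ and keeping the estimates that are at least $\tau-\varepsilon$ gives the guarantee of WHIMP. All pairs with similarity at least $\tau$ are output, and no pair below $\tau/4$ is.

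### 1.2 Challenges

**Large sets.** If users have $D$ followers each, wedge sampling inspects about one in $\tau D$ of the wedges, which are the triples (user, common follower, user). Since $D$ can be a power of $N$, we cannot afford a factor of $D$. In particular, we cannot try all seeds of a hash function with $D$ values.

**Too many constraints.** A good sample must be accurate for every overlapping pair. Listing these pairs is the very computation that we want to avoid.

### 1.3 Why previous approaches fail

**Matrix multiplication.** Deterministic output-sensitive multiplication of non-negative matrices takes time roughly $(N+\mathrm{nnz}(A^TB))^{4/3}$ [7, 8]. The product can be fully dense when almost all its entries are negligible. Bringmann, Fischer and Nakos [9] recover only the large entries, using randomized sparse recovery. Kutzkov's algorithm [10] is deterministic, but it pays for the size of its summary once per dimension.

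**Derandomized sketches.** Deterministic dimension reduction [11] tracks every quantity that it must preserve. Here that means every overlapping pair.

**Filters without false negatives.** The closest work to ours is PartEnum [12] and the Las Vegas filters of Pagh [13] and Ahle [14]. They obtain perfect recall from the pigeonhole principle, and we borrow that idea. Their bounds on false candidates rely on random choices, and the number of signatures per vector grows with the size of the set.

**Algebraic methods.** Karppa, Kaski, Kohonen and Ó Catháin [15] and Alman, Chan and Williams [16] give deterministic subquadratic algorithms for finding correlated or close pairs. They handle signed vectors, which we do not, but their bounds are far from linear.

### 1.4 Results

**Candidates.** We give an algorithm, PIP (Pigeonholes and Pivots), that solves Problem 1.1 in deterministic time $N^{1+\gamma}\tau^{-O_\gamma(1)}$. Its candidates outnumber the pairs above $\tau^{O_\gamma(1)}$ by a factor of at most $N^\gamma$. To our knowledge, no deterministic algorithm with such a guarantee was known for sets of unrestricted size.

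**Estimates.** We reduce Problem 1.2 to its dense square case with arbitrarily small loss in the exponent. The resulting deterministic time is $(N+\|A^TB\|_1)^{\omega/2+\gamma}\varepsilon^{-O_\gamma(1)}$. Here $\omega/2<1.186$ by [17], and $\omega/2\le 9/8$ by the recent preprint [18].

**Communication.** In the network model of [1], we give a deterministic protocol that sends $\mathrm{poly}(\log N/\tau)$ bits per edge and has the precision and recall of WHIMP.

The results are theoretical, and the exponents of $1/\tau$ are far too large for practice. The time bound and the communication bound come from different algorithms. We do not obtain almost linear time for Problem 1.2, but we show that this is equivalent to a question about dense matrices.

## 2 Problem Formulation

A *system* $\mathcal S$ is a list of non-empty rectangles $X\times Y$, where $X$ is a set of columns of $A$ and $Y$ is a set of columns of $B$. Repetitions are allowed. In a follow graph, each follower gives one rectangle. We use the following terms.

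- The *multiplicity* $\mu(a,b)$ is the number of rectangles containing $(a,b)$.
- The *size* of the system is $\sum(|X|+|Y|)$.
- Its *area* is $\sum|X||Y|=\sum_{a,b}\mu(a,b)$.
- The *degree* of a column is the number of rectangles in which it appears. The system has *load* $D\ge1$ if all degrees are at most $D$.

Rectangles that we output are called *blocks*. A list of blocks also has a size and an area.

**The computational models.** Sequential algorithms run on a word RAM with $O(\log(N/\varepsilon))$-bit words, where $\varepsilon=\tau$ in Problem 1.1. Each input entry fits in a word.

The distributed model is that of [1], with a bandwidth limit. The network $G_{A,B}$ has a processor for each column and each non-empty dimension, and an edge for each non-zero entry. Processors have $O(\log N)$-bit identifiers and know $N$, $\tau$ and $\varepsilon$. Each column knows its entries. In one round, each edge carries $O(\log N)$ bits.

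We use three standard tools.

**Fact 2.1 (Balancing).** *Given sets of total size $S\ge2$ and a power of two $h$, we can split the ground set into $h$ classes in deterministic time $S\,\mathrm{polylog}(Sh)$, so that the following holds. If a given set $F$ has $j$ elements in some class, then $|\sqrt j-\sqrt{|F|/h}|=O(\sqrt{\log S})$.*

*Proof.* Pessimistic estimators [19] give, in near-linear time, a split in two such that each $F$ has $|F|/2\pm O(\sqrt{|F|\log S})$ elements on each side. This is the claim for $h=2$. Recurse on both sides. The errors in the square roots form a geometric series with ratio $1/\sqrt2$. ∎

**Fact 2.2 (Small bias [20]).** *Let $\mathbb F$ be a field whose order $f$ is a power of two. There is an explicit multiset of $O(\sigma^{-2}\log^2 f)$ seeds $z\in\mathbb F$ such that, for all $\alpha\ne0$ and all $\varphi,\psi:\mathbb F\to\mathbb R_{\ge0}$,*
$$\mathbf E_z\sum_{u}\varphi(u)\psi(u+\alpha z)\le\frac{\|\varphi\|_1\|\psi\|_1}{f}+\sigma\|\varphi\|_2\|\psi\|_2 .$$

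This follows by Fourier expansion for any $\sigma$-biased set. Multiplication by $\alpha$ is an invertible $\mathbb F_2$-linear map, so it preserves the bias.

**Fact 2.3 (Expander walks [21, §3 and §8]).** *For $h$ a power of four and $\sigma\le1/2$, there is a strongly explicit regular multigraph on $h$ vertices, of degree $\sigma^{-O(1)}$, with the following property. A random walk of $t$ steps stays inside a given set of density $p$ with probability at most $(p+\sigma)^t$. If $p>6\sigma$, the probability is at least $p(p-2\sigma)^t$.*

## 3 High Level Description

Consider a system of load $D$, in which we seek the pairs of multiplicity at least $\theta D$. Divide the rectangles into about $\theta D/2$ groups, and replace each group by the pairwise intersections of its members. By the pigeonhole principle, the pairs we seek survive many times, *whatever grouping we use*. Recall therefore needs no randomness.

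We also want pairs of low multiplicity to disappear. No fixed grouping ensures this. However, a short list of groupings whose union is an expander ensures it on average. Since every grouping in the list is safe, we try them all and keep the best. The length of the list affects the time of the step, but not the size of its output, so the step can be repeated.

Pairs of high multiplicity do not disappear in this way. We must collect them without visiting each one $D$ times. For this we choose a few *pivot* columns and compute their similar columns exactly. We fix the pivots before choosing the grouping. Then, for some grouping, the large intersections lie almost entirely inside the neighborhoods of their pivots. We output these neighborhoods as blocks and cut them out of the system.

One round reduces the area by a small power of $N$, and increases the size by much less. After a constant number of rounds nothing remains.

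## 4 The significance of the main theorems

Throughout, $A$ and $B$ are as in §1.1 and $\tau,\varepsilon\in(0,1/2]$.

**Theorem 4.1.** *For every $\gamma\in(0,1)$ there is $c=2^{O(1/\gamma)}$ such that PIP deterministically outputs blocks $U_i\times V_i$ with the following properties.*

- *[Recall:] Every pair with $a\cdot b\ge\tau$ lies in a block.*
- *[Candidates:] $\sum_i|U_i||V_i|\le N^\gamma Z(\tau^c)$.*
- *[Storage:] $\sum_i(|U_i|+|V_i|)\le N^\gamma\tau^{-c}(m+n)$.*
- *[Time:] The running time is $O(N^{1+\gamma}\tau^{-c})$.*

The blocks play the role of hash buckets. Randomized MinHash gives bounds of this form with $c=O(1/\gamma)$. The number of candidates is at most $N^\gamma\tau^{-c}\|A^TB\|_1$, so for fixed $\tau$ it is within $O(N^\gamma)$ of the number drawn by wedge sampling. It can be far smaller, because entries below $\tau^c$ do not count.

If columns have at most $\Delta$ non-zeros, we can check each candidate directly. This finds exactly the pairs with $a\cdot b\ge\tau$ in additional time $O(N^\gamma\Delta Z(\tau^c))$. The next theorem avoids the factor $\Delta$.

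Let $\omega_*$ be the infimum of all $e$ for which a deterministic algorithm multiplies two $s\times s$ zero-one matrices, with error at most $\xi s$ in each entry, in time $s^e\xi^{-O(1)}$. Clearly $2\le\omega_*\le\omega$.

**Theorem 4.2.** *For every $\gamma\in(0,1)$ there is $c$ such that Problem 1.2 can be solved deterministically in time*
$$O\!\left(N^\gamma\varepsilon^{-c}\,(N+Z)\min(N,Z)^{(\omega_*-2)/2}\right),\qquad Z=1+Z(\varepsilon^c).$$

**Corollary 4.3.** *The infimum of all $e$ for which Problem 1.2 has a deterministic algorithm with running time $(N+\|A^TB\|_1)^e\varepsilon^{-O(1)}$ is exactly $\omega_*/2$.*

*Proof.* The upper bound follows from $Z\le1+\varepsilon^{-c}\|A^TB\|_1$. For the lower bound, scale two $s\times s$ zero-one matrices by $1/\sqrt s$. Then $N+\|A^TB\|_1\le3s^2$, and error $\varepsilon$ corresponds to error $\varepsilon s$ in the original product. Thus $\omega_*\le\max(2,2e)$. Also $e\ge1$, since the output can have $s^2$ non-zeros. ∎

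So sparsity and skewed degrees add nothing to the exponent of the deterministic problem. For communication, even the dense case is no obstacle.

**Theorem 4.4.** *There is a deterministic protocol on $G_{A,B}$, with $\mathrm{poly}(\log N/\varepsilon)$ rounds and polynomial local computation, that gives each column a sketch of $\mathrm{poly}(\log N/\varepsilon)$ bits. For every pair $(a,b)$, the two sketches determine $a\cdot b$ within $\pm\varepsilon$. If $\tau>2\varepsilon$, the dimension processors also output pairs as follows.*

- *[Recall:] Every pair with $a\cdot b\ge\tau$ is output exactly once.*
- *[Precision:] Every pair that is output has $a\cdot b\ge\tau-2\varepsilon$.*

Take $A=B$ to be the column-normalized adjacency matrix of an undirected graph. The graph can simulate $G_{A,B}$. So in the CONGEST model, all edges $uv$ can deterministically estimate their number of triangles within $\varepsilon\sqrt{\deg u\deg v}$ in $\mathrm{poly}(\log N/\varepsilon)$ rounds. Randomized estimates of this kind are used in distributed coloring [22].

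## 5 The PIP algorithm

### 5.1 From vectors to rectangles

The *level* of a pair $(a,b)$ is the least power of two that is at least $\min(\mathrm{nnz}(a),\mathrm{nnz}(b))$.

**Lemma 5.1.** *Let $\eta=\varepsilon/10$ and let $\ell$ be a level. In time $\tilde O(N)\eta^{-O(1)}$ we can build $q=O(\eta^{-2})$ systems, each of size at most $2N/\eta^2$ and load $D=\ell/\eta^2$. Their multiplicities satisfy $\mu_i(a,b)\le D\,(a\cdot b)$ for all pairs. For pairs of level $\ell$,*
$$\Big|a\cdot b-\frac1{\eta D}\sum_{i\le q}\mu_i(a,b)\Big|\le\frac\varepsilon2 .$$

*Proof.* Keep only the columns with more than $\ell/2$ non-zeros. There are at most $2N/\ell$ of them. Round their entries down to powers of $1-\eta$, giving vectors $\tilde a,\tilde b$.

There is one system for each integer power $\rho$ of $1-\eta$ in $[\eta,1/\eta]$. For each dimension $r$ and each value $s$, it contains $\lfloor\rho s^2\eta D\rfloor$ copies of the rectangle
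$$\{a:\tilde a_r=s\}\times\{b:\tilde b_r=\rho s\},$$
if this is non-empty. Since $\rho s^2\eta\le\min(s^2,(\rho s)^2)$, every degree is at most $D$. This gives the size bound. Also $\mu_i(a,b)\le\eta D\,(\tilde a\cdot\tilde b)$.

Rounding the entries changes $a\cdot b$ by at most $2\eta$. Dimensions whose ratio lies outside $[\eta,1/\eta]$ contribute at most $\eta\sum_r\max(\tilde a_r,\tilde b_r)^2\le2\eta$. A pair of level $\ell$ shares at most $\ell$ dimensions, so the floors lose at most $\ell/(\eta D)=\eta$. The total is $5\eta$. ∎

### 5.2 Pairing

In the next two lemmas, $\mathcal S$ has size $S$ and load $D$, and $\theta,\sigma\in(0,1/2]$. We write $x\lesssim y$ if $x\le Ly$, where $L=(\log(SD/\sigma)/\theta)^{O(1)}$ with an absolute constant in the exponent.

**Lemma 5.2.** *In time $\lesssim S/\sigma^2$ we can build $\lesssim\sigma^{-2}$ systems $\mathcal S_z$, with multiplicities $\mu_z$, such that:*

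1. *Each rectangle of $\mathcal S_z$ lies inside a rectangle of $\mathcal S$. The degree of each column in $\mathcal S_z$ is $\lesssim$ its degree in $\mathcal S$, and $\mu_z\lesssim\mu$ for every pair.*
2. *If $\mu(a,b)\ge\theta D$, then $\mu_z(a,b)\gtrsim D$ for every $z$.*
3. *If $\mu(a,b)\le\sigma D$, then $\mathbf E_z\,\mu_z(a,b)\lesssim\sigma\mu(a,b)$.*

*Proof.* Let $h$ be the least power of two that is at least $D$. By Fact 2.1, we can split the rectangles into $h$ classes so that each column appears in at most $k=O(\log S)$ rectangles of each class.

If $D<32k^2/\theta^2$, return $\mathcal S$ alone. Items 1 and 2 are clear. Item 3 holds because $1\le\mu(a,b)\le\sigma D$ forces $\sigma\gtrsim1$.

Otherwise, let $f$ be the largest power of two that is at most $\theta D/(2k)$, and let $g=h/f$. Then $g\le8k/\theta\le f$. Index the classes by $[g]\times\mathbb F$, where $|\mathbb F|=f$, and fix distinct $\alpha_1,\dots,\alpha_g\in\mathbb F$. A seed $z$ from Fact 2.2 partitions the classes into the $f$ *groups*
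$$\{(i,u+\alpha_iz):i\in[g]\},\qquad u\in\mathbb F .$$
For every two rectangles in different classes of one group, $\mathcal S_z$ contains their intersection, if it is non-empty.

A column appears in at most $gk$ rectangles of a group. So degrees and multiplicities grow by a factor of at most $gk$, which proves item 1. To build $\mathcal S_z$, let each column list the pairs of its own rectangles that qualify, and sort these lists.

If $\mu(a,b)\ge\theta D$, then $(a,b)$ occurs in at least $\theta D/k$ classes. A group with $j$ of these classes contributes at least $\binom j2\ge j-1$ to $\mu_z(a,b)$. Hence $\mu_z(a,b)\ge\theta D/k-f\ge\theta D/(2k)$, which is item 2.

Let $\varphi_i(u)\le k$ count the rectangles of class $(i,u)$ that contain $(a,b)$. Then
$$\mu_z(a,b)=\sum_{i<j}\sum_u\varphi_i(u+\alpha_iz)\,\varphi_j(u+\alpha_jz).$$
Write $\mu=\mu(a,b)$. Fact 2.2 and Cauchy–Schwarz give
$$\mathbf E_z\,\mu_z(a,b)\le\frac{\mu^2}f+\sigma g\sum_i\|\varphi_i\|_2^2\le\frac{\mu^2}{f}+\sigma gk\mu .$$
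If $\mu\le\sigma D$, the first term is at most $\sigma g\mu$. This proves item 3. ∎

### 5.3 One round

Fix $K\ge2$ and set $\sigma=K^{-3}$. Call a pair *strong* if $\mu(a,b)>\sigma D$, and *weak* otherwise. Let $\Gamma(a)$ be the set of all $b$ such that $(a,b)$ is strong, and define $\Gamma(b)$ symmetrically.

A system has *shape* $(x,y)$ if all its rectangles satisfy $x/2<|X|\le x$ and $y/2<|Y|\le y$. Figure 1 describes a round on such a system. There $W$ is the area of $\mathcal S$, and $L_0$ is the factor hidden in Lemma 5.2.

> **PIP round, for a system of shape $(x,y)$:**
>
> 1. Build the systems $\mathcal S_z$. If one has area at most $2L_0W/K$, return it and output no blocks.
> 2. Call a rectangle $X\times Y$ of any $\mathcal S_z$ *big* if $|X|\ge x/K$ and $|Y|\ge y/K$. Choose pivot sets $P,Q$ so that:
>    - (a) every big rectangle of every $\mathcal S_z$ meets $P\times Q$;
>    - (b) every rectangle of $\mathcal S$ has $|X\cap P|\lesssim K$ and $|Y\cap Q|\lesssim K$.
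> 3. Compute $\Gamma(\cdot)$ for all pivots. For each strong pair $(a,b)\in P\times Q$, output the block $\Gamma(b)\times\Gamma(a)$.
> 4. For each $z$, form $\mathcal S'_z$ from $\mathcal S_z$ as follows. In each big rectangle $X\times Y$, pick a pair $(a,b)\in P\times Q$. If it is strong, replace the rectangle by $(X\setminus\Gamma(b))\times Y$ and $(X\cap\Gamma(b))\times(Y\setminus\Gamma(a))$, dropping empty pieces.
> 5. Return the $\mathcal S'_z$ of least area.

*Figure 1: One round of PIP.*

**Lemma 5.3.** *Let $\mathcal S$ be any system with area $W$ and $H$ strong pairs. In time $\lesssim K^8S$ we can compute blocks and a system $\mathcal S'$, with multiplicities $\mu'$, such that:*

1. *A pair with $\mu(a,b)\ge\theta D$ lies in a block or has $\mu'(a,b)\gtrsim D$.*
2. *$\mathcal S'$ has size $\lesssim S$, load $\lesssim D$ and area $\lesssim W/K$, and $\mu'\lesssim\mu$ for every pair.*
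3. *The blocks have size $\lesssim K^8S/D$ and area $\lesssim K^{12}H$.*

*Proof.* Split $\mathcal S$ into $O(\log^2S)$ subsystems by shape. A pair with $\mu\ge\theta D$ has multiplicity $\Omega(\theta D/\log^2S)$ in one of them. A pair that is strong in a subsystem is strong in $\mathcal S$. So we may treat each subsystem separately, with this smaller $\theta$, and concatenate the results.

Assume, then, that $\mathcal S$ has $\nu$ rectangles and shape $(x,y)$. Thus $S=\Theta(\nu(x+y))$ and $W=\Theta(\nu xy)$. Run Figure 1.

If Step 1 returns, Lemma 5.2 gives all the claims. Otherwise,
$$2L_0W/K<\mathbf E_z\,\mathrm{area}(\mathcal S_z)\le L_0\sigma W+L_0DH,$$
and therefore
$$W/D\le KH.\tag{1}$$

*The pivots.* Consider the sets $X$ of all rectangles in $\mathcal S$ and in all the $\mathcal S_z$. Their total size $S_1$ satisfies $S_1\lesssim K^6S$. Let $C$ be a large constant. If $x<CK\log S_1$, let $P$ contain all columns of $A$ that appear in $\mathcal S$. Otherwise, apply Fact 2.1 with $h$ the largest power of two that is at most $x/(CK\log S_1)$, and let $P$ be any one class. Every set of size at least $x/K$ then meets $P$, and every set has $O(K\log S_1)$ elements in $P$. Choose $Q$ in the same way.

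Condition 2(b) gives
$$\sum_{a\in P}\sum_b\mu(a,b)\lesssim K\nu y,\qquad\sum_a\sum_{b\in Q}\mu(a,b)\lesssim K\nu x,\qquad\sum_{a\in P}\sum_{b\in Q}\mu(a,b)\lesssim K^2\nu .\tag{2}$$
So scanning the rectangles through each pivot computes its set $\Gamma(\cdot)$ exactly, in total time $\lesssim KS$.

*The blocks.* Since $\sum_b\mu(a,b)\le Dy$, we have $|\Gamma(a)|\le K^3y$. Similarly $|\Gamma(b)|\le K^3x$. By (2), the number of strong pairs in $P\times Q$ is $\lesssim K^5\nu/D$. Hence the blocks have size $\lesssim K^8S/D$ and area $\lesssim K^{11}W/D$. With (1), this proves item 3.

*The remaining system.* Step 4 removes only sets of the form $(X\cap\Gamma(b))\times(Y\cap\Gamma(a))$, and each lies in a block. So a pair outside all blocks keeps its multiplicity $\mu_z$, which proves item 1. Step 4 raises no multiplicity and at most doubles degrees.

It remains to bound the area of $\mathcal S'_z$, which has three parts.

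- *Rectangles that are not big.* Those with $|X|<x/K$ have total area at most $(x/K)\sum|Y|\lesssim\nu xy/K$, by the degree bound of Lemma 5.2. The other case is symmetric.
- *Big rectangles whose chosen pair is weak.* Their number is at most the sum of $\mu_z$ over the weak pairs in $P\times Q$. By Lemma 5.2(3) and (2), its expectation is $\lesssim\sigma K^2\nu=\nu/K$. Each has area at most $xy$.
- *The pieces made in Step 4.* The sum of $|Y\setminus\Gamma(a)|$ over the replaced rectangles is at most the sum of $\mu_z(a,b')$ over the weak pairs with $a\in P$. Its expectation is $\lesssim\sigma K\nu y$. So pieces of the second type have expected area $\lesssim\sigma K\nu xy$. The first type is symmetric.

Thus $\mathbf E_z\,\mathrm{area}(\mathcal S'_z)\lesssim W/K$, and Step 5 does at least as well as the average. ∎

### 5.4 Widening the gap

Lemma 5.3 charges its blocks to all pairs above $K^{-3}D$. We want to charge only the pairs above $\theta^cD$. For this we first take products along expander walks, an idea used in derandomized squaring [23] and in the correlation amplifiers of [15].

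**Lemma 5.4.** *Let $\theta\le1/2$, $\sigma\le\theta^{13}$ and $t\ge1$. From a system of size $S$ and load $D$, we can build $O(\log S)$ systems in time $\sigma^{-O(t)}S\,\mathrm{polylog}(SD)$. They have a common load $D^*\le\sigma^{-O(t)}D$, and each has size at most $SD^*/D$. Moreover:*

1. *A pair with $\mu(a,b)\ge\theta D$ has multiplicity at least $\theta^{O(t)}D^*$ in one of them.*
2. *A pair with $\mu(a,b)\le\sigma D$ has multiplicity at most $(2\sigma)^tD^*$ in all of them.*

*Proof.* Let $h\in[D,4D)$ be a power of four, and let $k=\lceil40/\theta\rceil$. Given a split of the rectangles into $h$ classes, *trim* the system as follows. Whenever a column appears in more than $k$ rectangles of one class, remove it from those rectangles. Call a column *good* if it is removed from at most $\theta D/4$ rectangles, and *bad* otherwise.

We first find $O(\log S)$ splits such that any two columns are both good in one of them. Give the columns weights. A *collision* of a column is an ordered pair of distinct rectangles in one class that both contain it, and it carries the weight of that column.

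We can divide every class in two and at least halve the total weight of collisions. Place the rectangles one at a time, each on the side where it adds less weight. With a counter for each column and side, this takes near-linear time. After $\log_2h$ such steps, the weighted average number of collisions per column is at most $D^2/h\le D$. A bad column has more than $k\theta D/4\ge10D$ collisions. So bad columns carry at most a tenth of the weight.

Start with unit weights and compute $T$ splits, multiplying the weights of bad columns by four after each. The final total weight is at most $1.3^TS$, which is less than $2^T$ for some $T=O(\log S)$. Hence every column is bad in fewer than $T/2$ splits, as required.

For each split, trim the system and put the graph of Fact 2.3 on the classes. Let its degree be $\Delta_0$. For each walk of $t$ steps, and each choice of one rectangle from each class along it, include the intersection of the chosen rectangles, if it is non-empty. Degrees grow by a factor of at most $(\Delta_0k)^t$, and each column can list its own tuples. Set $D^*=h\Delta_0^tk^{t+1}$. The bounds on size, load and time follow.

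Fix a pair, and let $p$ be the fraction of classes in which it occurs after trimming. Let $\pi$ be the probability that a walk stays in those classes. The new multiplicity of the pair lies between $\pi D^*/k^{t+1}$ and $\pi D^*$.

If $\mu\le\sigma D$, then $p\le\sigma$, and so $\pi\le(2\sigma)^t$. If $\mu\ge\theta D$ and both columns are good, then multiplicity at least $\theta D/2$ survives the trimming. In that case $p\ge\theta/(8k)>6\sigma$, and $\pi/k^{t+1}\ge(p/2k)^{t+1}\ge\theta^{O(t)}$. ∎

### 5.5 Putting the rounds together

**Proposition 5.5.** *For every $\gamma\in(0,1)$ there is $c=2^{O(1/\gamma)}$ such that the following holds. Let $\theta\le1/2$ and $N\ge\theta^{-c^2}$. Let $\mathcal S$ have size $S\le N^2$ and load $D\le N^2$. In deterministic time $O(N^\gamma S)$ we can compute blocks that contain every pair with $\mu\ge\theta D$. Their size is at most $N^\gamma S/D$, and their area is at most*
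$$N^\gamma\cdot\#\{(a,b):\mu(a,b)\ge\theta^cD\}\ \le\ N^{2\gamma}\,\mathrm{area}(\mathcal S)/D .$$

*Proof.* Let $K=N^{\gamma/C_1}$ for a large absolute constant $C_1$, and let $\sigma_0=\theta^c$. For large enough $c$, the assumption $N\ge\theta^{-c^2}\ge2^{c^2}$ gives $\sigma_0\ge1/K$ and $\log N\le K^{1/c}$. The first of these proves the displayed inequality.

Let $t$ be least with $(2\sigma_0)^t\le K^{-3}$, so that $\sigma_0^{-t}\le K^8$. Apply Lemma 5.4 with $\sigma_0$ and $t$. Each resulting system has size at most $K^{O(1)}S\le N^3$ and load $D_0=D^*\le N^3$. Every pair we seek has multiplicity at least $\theta_0D_0$ in one of them, where
$$\theta_0=\theta^{O(t)}=\sigma_0^{O(t/c)}\ge K^{-O(1/c)} .$$

To each of these systems apply Lemma 5.3 repeatedly, for $R=\lfloor12C_1/\gamma\rfloor+1$ rounds. Round $j$ uses load $D_j$ and threshold $\theta_j$. Let $L_j=(\log N/\theta_j)^{O(1)}$ bound its hidden factors, and set
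$$D_{j+1}=L_jD_j,\qquad\theta_{j+1}=L_j^{-2}.$$
Then
$$\prod_{j<R}L_j\le(\log N/\theta_0)^{2^{O(R)}}\le K^{2^{O(R)}/c}\le\sqrt K$$
for a suitable $c=2^{O(1/\gamma)}$. In particular, sizes and loads stay below $N^4$, which justifies the form of $L_j$.

Each round divides the area by at least $\sqrt K$. The initial area is at most $N^6<K^{R/2}$, so the last system is empty. A pair with $\mu_j\ge\theta_jD_j$ that is not put in a block has $\mu_{j+1}\ge\theta_{j+1}D_{j+1}>0$. Hence every pair we seek is put in a block.

By the choice of $D_{j+1}$, neither the ratio of size to load nor any ratio $\mu_j(a,b)/D_j$ increases from one round to the next. The first ratio is therefore always at most $S/D$. A pair that is strong in some round has $\mu_0>K^{-3}D_0$, so $\mu>\sigma_0D$ by Lemma 5.4(2).

Now sum Lemma 5.3(3) and the running times over all rounds and all $O(\log N)$ systems. The total overhead is $K^{O(1)}$ with an absolute exponent. This is at most $N^\gamma$ for large $C_1$. ∎

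*Proof of Theorem 4.1.* Apply Lemma 5.1 at every level with $\varepsilon=\tau$, and set $\theta=\varepsilon\eta/(2q)\ge\tau^{O(1)}$. A pair with $a\cdot b\ge\tau$ has $\mu_i\ge\theta D$ in some system of its level.

Let $c_1$ be the constant of Proposition 5.5 for $\gamma/2$. If $N<\theta^{-c_1^2}$, compute $A^TB$ directly in time $O(N^2)$, and output each $\tau$-similar pair as a block. This meets all the bounds with $c=O(c_1^2)$.

Otherwise, apply the proposition to each of the $O(q\log N)\le N^{\gamma/2}$ systems. In each of them $S/D\le m+n$. Also, a pair with $\mu_i\ge\theta^{c_1}D$ has $a\cdot b\ge\theta^{c_1}\ge\tau^c$. Summing over the systems gives the theorem. ∎

## 6 Estimating the similarities

Inside a block the vectors may still be sparse, so a dense product does not apply at once. We separate frequent from rare dimensions, as Yuster and Zwick do [24], and pass the rare ones back to PIP.

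*Proof of Theorem 4.2.* Fix a dense algorithm with running time $s^{\omega_*+\gamma/4}\xi^{-c_0}$. Choose $\beta>0$ small in terms of $\gamma$ and $c_0$, and put $\gamma'=\beta^2/10$ and $T=\lceil6/\beta\rceil+1$. We may assume that $N$ exceeds any fixed power of $1/\varepsilon$, since otherwise direct multiplication meets the bound.

Let $\theta=\varepsilon\eta/(2q)$. By Lemma 5.1, it suffices to estimate all multiplicities of each of its systems within $\theta D$. Each pair then uses the estimates from its own level. Let $\mathcal S_0$ be one of these systems. Its size is at most $N^{1+\beta}$.

Given $\mathcal S_j$, apply Proposition 5.5 with $\gamma'$ and $\theta/2$ to get blocks $\mathcal B_j$. For each block $U\times V$, intersect the rectangles of $\mathcal S_j$ with it. This takes time $\tilde O(D(|U|+|V|))$, using the lists of rectangles through each column.

Call a rectangle *frequent* in the block if $|X\cap U|\ge N^{-\beta}|U|$. The number $u$ of frequent rectangles is at most $N^\beta D$. Their contribution to the multiplicities in the block is the product of a $|U|\times u$ and a $u\times|V|$ zero-one matrix. We compute it within $\theta D/(2T)$, as described below.

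The remaining intersections, placed on fresh copies of $U$ and $V$ for each block, form $\mathcal S_{j+1}$. This system has load $D$, and
$$\mathrm{size}(\mathcal S_{j+1})\le D\,\mathrm{size}(\mathcal B_j)\le N^{\gamma'}\mathrm{size}(\mathcal S_j),\qquad\mathrm{area}(\mathcal S_{j+1})\le N^{-\beta}D\,\mathrm{area}(\mathcal B_j).$$
By the proposition, $\mathrm{area}(\mathcal B_{j+1})\le N^{-\beta/2}\mathrm{area}(\mathcal B_j)$. Also $\mathrm{area}(\mathcal B_0)\le N^{\gamma'}Z\le N^3$. Therefore $\mathcal B_T$ is empty, and all system sizes stay below $N^{1+2\beta}$.

Estimate the multiplicity of a pair in $\mathcal S_j$ as follows. If the pair lies in no block, use zero, which is off by less than $\theta D/2$. Otherwise take the first block containing it. Add the dense estimate for that block to the estimate for the copy of the pair in $\mathcal S_{j+1}$. The total error is at most $\theta D/2+T\cdot\theta D/(2T)=\theta D$.

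It remains to compute the dense products. Let $s=\min(|U|,u,|V|)$, which we may assume is positive. Cut the product into $O(|U|u|V|/s^3)$ square products of side $s$, and run the dense algorithm with $\xi=\theta/(4TN^\beta)$. Each entry has error at most $2\xi u\le\theta D/(2T)$. The time is
$$O\big(|U|u+u|V|+|U||V|\big)\cdot s^{\omega_*-2+\gamma/4}\,\xi^{-c_0}.$$
Over all blocks of $\mathcal B_j$, we have $\sum(|U|+|V|)u\le N^{1+3\beta}$ and $\sum|U||V|\le N^\beta Z$. Since $s^2\le|U|u$ and $s^2\le|U||V|$, we also have $s^2\le N^{3\beta}\min(N,Z)$. The claimed bound follows for small enough $\beta$. ∎

## 7 The distributed protocol

The protocol discards half of the dimensions at a time while preserving every overlap, as in the deterministic construction of $\varepsilon$-approximations [25]. No processor can afford to learn the full overlap of two columns. We therefore first split the dimensions into groups in which each column has few entries. A dimension processor can then learn the overlaps within its own group.

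The next lemma combines the pairwise independent random walk of Ghaffari, Grunau and Rozhoň [26] with the seed-fixing method of Censor-Hillel, Parter and Schwartzman [27].

It also uses the following theorem of Rozhoň and Ghaffari [28]. In $\mathrm{polylog}\,N$ deterministic rounds, the processors can be partitioned into clusters of $O(\log N)$ colors, such that clusters of one color are at distance more than four. Each cluster has a Steiner tree of polylogarithmic depth, and each edge lies in polylogarithmically many trees. We compute this partition once. We append each processor's color to its identifier, and make all identifiers non-zero.

**Lemma 7.1.** *Let $2\le k\le8N$. Consider $N^{O(1)}$ sets of dimensions, each of size at most $k$. Suppose each set is known to an owner within distance two of all its elements. In $\mathrm{poly}(k\log N)$ deterministic rounds, with polynomial local computation, the dimensions can choose signs whose sum over each set is $O(\sqrt k\log N)$ in absolute value.*

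*Proof.* Each dimension $r$ holds a value $x_r$, initially zero. We process the colors in turn, for $T=Ck^2\log N$ steps each, where $C$ is a large constant. In one step, each cluster of the current color picks a bit string $z$. Each of its dimensions with $|x_r|<1$ then moves by $(-1)^{\langle z,\mathrm{id}(r)\rangle}/k$. For uniform $z$, these moves are unbiased and pairwise independent.

Let $t_r$ count the steps run so far for the color of $r$. Write $x(F)$ and $t(F)$ for sums over a set $F$. Define
$$\Phi=\sum_F\cosh\!\big(x(F)/\sqrt k\big)\,e^{-t(F)/k^3}+\sum_r\frac{\cos(\pi x_r/2)}{\cos(\pi/2k)^{t_r}} .$$
All terms are non-negative, and a uniform $z$ increases none of them in expectation. For the first sum, this follows from pairwise independence and the bound $e^y\le1+y+y^2$ for $|y|\le1$. For the second, it follows from the addition formula for the cosine.

Each owner is within distance two of at most one cluster of the current color. It joins that cluster's tree by a path of length at most two. It thereby learns all the strings that affect its sets, so it can track its own terms of $\Phi$.

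Each cluster fixes the $O(\log N)$ bits of $z$ one at a time. It sums the conditional expectations of the affected terms over its tree, and chooses the bit with the smaller sum. The owners compute these expectations by enumerating the $N^{O(1)}$ strings. With $O(\log N)$ bits of precision, all rounding errors add up to less than one. Thus $\Phi\le N^{O(1)}$ throughout.

At the end, $\cos(\pi x_r/2)\le N^{O(1)}e^{-T/k^2}<\sin(\pi/2k)$. Since $x_r$ is a multiple of $1/k$, this forces $x_r=\pm1$. Also $t(F)\le kT$, so $\cosh(x(F)/\sqrt k)\le N^{O(1)}$. This is the required bound. ∎

*Proof of Theorem 4.4.* Let $\eta=\varepsilon/16$. Each column drops its entries below $\eta/\sqrt N$ and rounds the rest down to powers of $1-\eta$. This moves the column by at most $2\eta$.

There are $q=\mathrm{poly}(\log N/\varepsilon)$ pairs of values $(s,t)$ with ratio in $[\eta,1/\eta]$. Let $\mu_{s,t}(a,b)$ count the dimensions where $a$ has value $s$ and $b$ has value $t$. Bounding the other ratios as in Lemma 5.1, we get
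$$\Big|a\cdot b-\sum_{s,t}st\,\mu_{s,t}(a,b)\Big|\le6\eta\le\varepsilon/2 .$$

We treat each $(s,t)$ separately, keeping only the entries $s$ of $A$ and $t$ of $B$. Each column then has at most $D=\min(N,1/\min(s,t)^2)$ dimensions, and $stD\le1/\eta$. So it suffices to estimate $\mu=\mu_{s,t}$ within $\theta D$, where $\theta=\varepsilon\eta/(2q)$.

Let $\xi=\theta/(4\log_2N)$. Choose $k=O(\log^4N/\theta^2)$ so that Lemma 7.1 gives discrepancy at most $\xi k$ on sets of size at most $8k$.

Initially all dimensions are *active*. Before stage $i=0,1,\dots$, each column will have at most $2E$ active dimensions, where $E=D/2^i$. While $E\ge k$, the stage proceeds as follows.

1. **Form groups.** Start with one group, and split all groups in two, $j=\lfloor\log_2(E/k)\rfloor$ times. For each split, a column cuts its active dimensions in each group into chunks of size $k$, with one smaller remainder. It owns these chunks, and the signs from Lemma 7.1 define the split. A bound $M\ge k$ on a column's dimensions per group becomes $(1+2\xi)M/2$. We end with at most $E/k$ groups, and each column has at most $(1+2\xi)^j\,2E/2^j\le8k$ active dimensions in each.
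2. **Gather.** Each column sends to each of its active dimensions $r$ the list of its active dimensions in the group of $r$. Now $r$ knows, for every pair $(a,b)$ that shares $r$, their whole overlap within that group. It owns these sets. Each column also owns its own set in each group.
3. **Halve.** Apply Lemma 7.1 to all these sets. The dimensions with sign $+1$ stay active.

Let $\mu^{(i)}(a,b)$ be the active overlap before stage $i$. Summing over the groups gives $|2\mu^{(i+1)}-\mu^{(i)}|\le\xi E$, and so
$$|2^{i+1}\mu^{(i+1)}-2^i\mu^{(i)}|\le\xi D .$$
There are at most $\log_2N$ stages. Hence $|2^i\mu^{(i)}-\mu|\le\theta D$ throughout. The same calculation applies to the number of active dimensions of a column, which maintains the bound $2E$.

When the stages end, each column has fewer than $2k$ active dimensions. Its sketch lists them, for every $(s,t)$. The number of stages depends only on $(s,t)$, $N$ and $\varepsilon$. So two sketches determine every rescaled overlap, and thus $a\cdot b$ within $\pm\varepsilon$.

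Finally, each column sends its sketch to all its neighbors. A pair whose estimate is at least $\tau-\varepsilon>0$ has a dimension that appears in both sketches. The smallest such dimension is adjacent to both columns, and it alone outputs the pair. ∎
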